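\documentclass[9pt,technote,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Exponentially Accurate Closed Forms for the Moments of Resolved
Signal Eigenvalues, with Application to MDL Source Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of $L$ sensors takes $n$ snapshots of $d$ deterministic signals in
white circular Gaussian noise, with $d<L\le n$. Haddadi et al.\ found the mean
and covariance of the signal eigenvalues to order $1/n$ for a fixed array. We
prove that these expansions terminate. For simple signal eigenvalues that meet
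the outlier condition of random matrix theory with a fixed margin, every joint
moment has a closed form, up to a normalized error $Ce^{-c\kappa^2}$, once the
normalized eigenvalue gap $\kappa$ exceeds a constant. No constant depends on
$n$, $L$, $d$ or the source powers. We then analyze the minimum description
length (MDL) detector for fixed $d$ and $L\le n/2$, when the weakest signal
eigenvalue is separated from the others and is not far below the detection
threshold. The probability that MDL prefers $d-1$ sources to $d$ is given with
error $\cO(n^{-cL})$. Its curves under deterministic and stochastic signals
merge if and only if $L\log n/n\to0$.
\end{abstract}

\section{Introduction and Preliminaries}

The MDL rule \cite{wax} counts sources from the eigenvalues of the sample
correlation matrix. Its typical error is a miss, so its performance is governed
by the weakest signal eigenvalue. Haddadi, Malek Mohammadi, Nayebi and Aref
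\cite{hmna} improved the earlier analyses \cite{wang,fishler} by including
Lawley's bias term \cite{lawley}. Their main theorem gives the mean and
covariance of the signal eigenvalues under deterministic signals, with an
$\cO(n^{-2})$ remainder for a fixed array. From it they argued, through further
approximations, that MDL performs alike under deterministic and stochastic
signals.

Much of the later work lets the array grow with the sample size. For
deterministic signals, the limits of the outlying eigenvalues were found in
\cite{lv,bgn} for fixed rank and in \cite{cap} for general rank. Central limit
theorems are in \cite{bgn,chapon,hou}. The first Edgeworth correction is known
for stochastic signals \cite{yj,whb}. Exact distributions of ordered eigenvalues
exist as sums of determinants \cite{jin}, and eigenvalue separation was studied
through exact densities in \cite{bff}. On the detection side, \cite{nadler}
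analyzes information criteria by random matrix methods, and \cite{bcf,hu} give
conditions for their consistency in high dimension.

In this correspondence, we sum the whole perturbation series of \cite{hmna}.
The series for the mean stops at $n^{-2}$, and that for a moment of order $k$
stops at $n^{-2k}$. For simple eigenvalues that satisfy the outlier condition of
\cite{cap} with a fixed margin, what is left is exponentially small in the
squared normalized gap. This holds uniformly in the numbers of sensors, snapshots
and sources (Theorem~\ref{th:main}). The limit theorems cited above describe an
outlier up to $o(n^{-1/2})$, and the Edgeworth expansions up to $o(n^{-1})$. For
gaps of constant size, our error in the moments is $\cO(e^{-cn})$. We know of no
earlier result of this accuracy for these moments.

For a fixed number of sources, under the conditions \eqref{eq:regime} below, we
also compute the miss probability of MDL with a proved error bound
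(Theorem~\ref{th:pm}). Under the same conditions we determine exactly when the
two signal models give the same performance (Theorem~\ref{th:models}).

The proofs use several known ideas. The eigenvalues of a complex Wishart process
are independent diffusions reweighted by the Vandermonde determinant \cite{ko}.
Signed weights and polynomial martingales for such processes appear in
\cite{kt,assiotis}. Following a resolvent along characteristic curves is the
method of \cite{hl,sw}; see also \cite{hx}.

The observations form the $L\times n$ matrix
\begin{equation}
\bs X=\bs{AS}+\bs V,\qquad 1\le d<L\le n .
\end{equation}
The steering matrix $\bs A$ is $L\times d$ of rank $d$. The entries of $\bs V$
are independent circular Gaussian variables with mean zero and variance
$\sigma^2$, and we scale so that $\sigma^2=1$. In the \emph{deterministic} model,
$\bs S$ is a fixed matrix of rank $d$. In the \emph{stochastic} model, its columns
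are i.i.d.\ nondegenerate zero-mean circular Gaussian vectors, independent of
$\bs V$. The model is deterministic unless stated otherwise.

Let $\lambda_1\ge\dots\ge\lambda_d>\lambda_{d+1}=\dots=\lambda_L=1$ be the
eigenvalues of $\bs R=n^{-1}E(\bs{XX}^\Hh)$. Let $l_1\ge\dots\ge l_L$ be those of
$\hat{\bs R}=n^{-1}\bs{XX}^\Hh$. Put
\begin{equation}
\theta_j=\lambda_j-1,\quad \omega_j=n\theta_j,\quad y_j=nl_j,\quad
\nu=n-L,\quad z_j=\sqrt{\omega_j+\nu}.
\end{equation}
With $a_k=(L-k)^{-1}\sum_{j>k}l_j$, the MDL estimate $\hat d$ minimizes
\begin{equation}
\Lambda(k)=n(L-k)\log a_k-n\sum_{j>k}\log l_j+\tfrac12k(2L-k)\log n,
\qquad 0\le k<L .
\end{equation}
The letters $C,c$ denote positive constants that may change from line to line.

\section{Statistical Properties of Eigenvalues}

\subsection{Signal Eigenvalues}

We begin with the algebraic fact behind the closed forms. Let
\[
\Delta(y)=\prod_{j<k}(y_j-y_k),\qquad
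S_{p,i}(y)=\sum_{j\ne i}(y_i-y_j)^{-p},\qquad
\nabla_i=\partial_i+S_{1,i},
\]
where $\partial_i=\partial/\partial y_i$. Define the operators
\begin{align}
\cY_i^\tau&=y_i(1+\tau\nabla_i)^2+(\nu+1)\tau(1+\tau\nabla_i),
\qquad \cY_i=\cY_i^1, \label{eq:Y}\\
\cG&=\sum_j\big[y_j\partial_j^2+(\nu+1+2y_jS_{1,j})\partial_j\big].\label{eq:gen}
\end{align}

\begin{lemma}\label{lem:alg}
For each $\tau$, the operators $\cY_1^\tau,\dots,\cY_L^\tau$ commute. For every
polynomial $F$, the rational function $u(\tau,y)=F(\cY_1^\tau,\dots,\cY_L^\tau)1$
satisfies $\partial_\tau u=\cG u$ and $u(0,y)=F(y)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:alg}.
\end{IEEEproof}

The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 2]{hmna}}]\label{th:old}
Fix $L$ and distinct signal eigenvalues. As $n\to\infty$, for $i,j\le d$,
\[
E(l_i)=\lambda_i+\sum_{k\ne i}\frac{\lambda_i+\lambda_k-1}{n(\lambda_i-\lambda_k)}
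+\cO(n^{-2}),\qquad
\mathrm{Cov}(l_i,l_j)=\delta_{ij}\frac{2\lambda_i-1}{n}+\cO(n^{-2}).
\]
\end{theorem}

Let $i\le d$ and let $\omega_i$ be simple. With all sums $S_{p,i}$ evaluated at
$\omega$, define
\begin{align*}
b_i&=1+S_{1,i},& B_i&=2\omega_ib_i+\nu+1,&
m_i&=\omega_i(b_i^2-S_{2,i})+(\nu+1)b_i,\\
\kappa_i&=\min_{j\ne i}|\omega_i-\omega_j|/z_i,&
\mu_i&=b_i^2-(2\omega_ib_i+\nu)S_{2,i}.
\end{align*}
We call $i$ \emph{$\epsilon$-resolved} if $b_i>0$ and $\mu_i\ge\epsilon$. The
inequalities $b_i>0$, $\mu_i>0$ are the finite-sample form of the condition that
characterizes outliers in \cite[Theorems 1.3 and 4.2]{cap}. The other
eigenvalues may be repeated, weak or arbitrarily strong.

\begin{theorem}\label{th:main}
For $\epsilon\in(0,1)$ and $k\ge1$ there are $C,c>0$, depending only on
$\epsilon$ and $k$, with the following property. Let $i_1,\dots,i_k$ be
$\epsilon$-resolved indices, not necessarily distinct, and let
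$\kappa=\min_r\kappa_{i_r}\ge C$. Then
\begin{equation}\label{eq:main}
\bigg|E\prod_{r=1}^k(y_{i_r}-m_{i_r})-
\Big[\prod_{r=1}^k(\cY_{i_r}-m_{i_r})\,1\Big](\omega)\bigg|
\le Ce^{-c\kappa^2}\prod_{r=1}^k z_{i_r},
\end{equation}
where the $m_{i_r}$ are treated as constants. In particular, for such indices
$i\ne j$,
\begin{align}
E(y_i)&=m_i+\cO(z_ie^{-c\kappa^2}),\label{eq:mean}\\
\mathrm{Var}(y_i)&=B_ib_i^2-(B_i^2+B_i+4\omega_ib_i)S_{2,i}
+4\omega_i(B_i+1)S_{3,i}+2\omega_i^2(S_{2,i}^2-3S_{4,i})
+\cO(z_i^2e^{-c\kappa^2}),\label{eq:var}\\
\mathrm{Cov}(y_i,y_j)&=\frac{1}{(\omega_i-\omega_j)^2}
\Big(B_i-\frac{2\omega_i}{\omega_i-\omega_j}\Big)
\Big(B_j-\frac{2\omega_j}{\omega_j-\omega_i}\Big)
+\cO(z_iz_je^{-c\kappa^2}).\label{eq:cov}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:clt}
Fix $\epsilon$. Along any sequence of models and $\epsilon$-resolved indices
with $\kappa_i\to\infty$, the variable $(y_i-m_i)/\sqrt{B_i\mu_i}$ converges to
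$\mathcal N(0,1)$ in law and in all moments.
\end{corollary}
\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:main}.
\end{IEEEproof}

In the setting of Theorem~\ref{th:old}, we have $b_i\to1$, $\mu_i\to1$ and
$\kappa_i^2\asymp n$. Written in the variables $y/n$, the operator $\cY_i/n$ is a
quadratic polynomial in $1/n$. Hence every moment of order $k$ of
$l_1,\dots,l_d$ is a polynomial of degree at most $2k$ in $1/n$, plus
$\cO(e^{-cn})$. For example, with $s_p=\sum_{j\ne i}(\lambda_i-\lambda_j)^{-p}$,
\begin{equation}
E(l_i)=\lambda_i+\sum_{j\ne i}\frac{\lambda_i+\lambda_j-1}{n(\lambda_i-\lambda_j)}
+\frac{(\lambda_i-1)(s_1^2-s_2)-(L-1)s_1}{n^2}+\cO(e^{-cn}).
\end{equation}
This formula remains valid when $L$ and $d$ are of order $n$, provided that $i$
is $\epsilon$-resolved, $\lambda_i$ is bounded, and its distance to the other
$\lambda_j$ is bounded below.

\subsection{Noise Eigenvalues}

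MDL compares $l_d$ with the average of the noise eigenvalues, so we need their
joint law. Split the indices into the groups $\{1,\dots,d-1\}$, $\{d\}$ and
$\{d+1,\dots,L\}$. Let $Q$ be the law under which the groups are independent and
each $(y_j)_{j\in J}$ is distributed as in the deterministic model with $|J|$
sensors, $|J|+\nu$ snapshots and parameters $(\omega_j)_{j\in J}$. The last group
is thus a noise-only Wishart spectrum. With $z_0=\infty$, put
\[
W=\prod\frac{y_j-y_k}{\omega_j-\omega_k},\qquad
\gamma=\min(z_{d-1}-z_d,\;z_d-z_{d+1}),
\]
where the product runs over the pairs $j<k$ that lie in different groups.

\begin{theorem}\label{th:law}
There are absolute constants $C,c>0$ such that, if $\gamma^2\ge CdL$, then
\[
\big|P(y\in\mathcal A)-E_Q(W1_{\mathcal A})\big|\le Ce^{-c\gamma^2}
\quad\text{for every Borel set }\mathcal A\subset\mathbb R^L .
\]
\end{theorem}
\begin{IEEEproof}
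See Appendix~\ref{app:law}.
\end{IEEEproof}

This theorem needs more separation than Theorem~\ref{th:main}. The MDL threshold
is high enough to provide it.

\section{Probability of Missed Detection}

\subsection{Method of Calculation}

Let $f_q(x)=q\log(1+x/q)-\log(1+x)$ and $T_q=(2q-1)\log n/(2n)$. As in
\cite{wang,hmna},
\begin{equation}\label{eq:step}
\Lambda(k-1)-\Lambda(k)=n\big[f_q(l_k/a_k-1)-T_q\big],\qquad q=L-k+1 .
\end{equation}
Let $\theta_*>0$ solve $f_q(\theta_*)=T_q$ for $q=L-d+1$. The miss probability
studied in those papers is
\begin{equation}
p_m=P\big(\Lambda(d-1)<\Lambda(d)\big)=P(U<0),\qquad
U=y_d-\rho\sum_{j>d}y_j,\quad \rho=\frac{1+\theta_*}{L-d}.
\end{equation}
In this section $d$ and $\epsilon\in(0,1)$ are fixed and $n\to\infty$. All
estimates are uniform over
\begin{equation}\label{eq:regime}
d<L\le n/2,\qquad \theta_d\ge\epsilon\theta_*,\qquad
\theta_{d-1}\ge(1+\epsilon)\theta_d\ \text{ if }d>1 .
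\end{equation}
For real $\xi$, let $\alpha_0=(1+\mathrm i\rho\xi)^{-1}$,
$\alpha_d=(1-\mathrm i\xi)^{-1}$, and $\alpha_j=1$ for $1\le j<d$. Define
\begin{align}
H_r(x,t)&=\sum_{k=0}^rk!\binom rk\binom{r+\nu}kt^kx^{r-k},\\
\chi(\xi)&=\alpha_0^{(L-d)(n-d)}\alpha_d^{\nu+1}e^{\omega_d(\alpha_d-1)}\,
\frac{\det\big[H_{L-k}(\alpha_j^2\omega_j,\alpha_j-\alpha_0)\big]_{j,k=1}^d}
{\det\big[\omega_j^{L-k}\big]_{j,k=1}^d}.\label{eq:chi}
\end{align}
The ratio is extended by continuity if some of $\omega_1,\dots,\omega_{d-1}$
coincide.

\begin{theorem}\label{th:pm}
Under \eqref{eq:regime}, with $c>0$ depending only on $d$ and $\epsilon$,
\begin{equation}\label{eq:pm}
p_m=\frac12-\frac1\pi\int_0^\infty\frac{\mathrm{Im}\,\chi(\xi)}{\xi}\,d\xi
+\cO(n^{-cL}).
\end{equation}
If $d=1$, or if $L$ exceeds a constant $L_0(d,\epsilon)$, then also
$P(\hat d<d)=p_m+\cO(n^{-cL}+e^{-cn})$.
\end{theorem}
\begin{IEEEproof}
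See Appendix~\ref{app:pm}.
\end{IEEEproof}

Unlike the method of \cite{hmna}, formula \eqref{eq:pm} neither treats $l_d$ as
Gaussian nor replaces $a_d$ by its mean.

\subsection{Deterministic and Stochastic Signal Models}

We now compare the two models at the same $\lambda_1,\dots,\lambda_L$. Let
$\Phi$ be the standard normal distribution function. Let $\bar\theta$ be the
larger root of $(1+\theta)(1+L/(n\theta))=1+\theta_*$, which exists for large
$n$, and put
\[
v=1+2\theta_*+\frac{(1+\theta_*)^2}{L-d}.
\]

\begin{theorem}\label{th:models}
Uniformly under \eqref{eq:regime},
\begin{equation}\label{eq:two}
p_m^{\rm det}=\Phi\Big(\frac{\sqrt n(\bar\theta-\theta_d)}{\sqrt v}\Big)+o(1),
\qquad
p_m^{\rm sto}=\Phi\Big(\frac{\sqrt n(\bar\theta-\theta_d)}
{\sqrt{v+\theta_*^2}}\Big)+o(1).
\end{equation}
For a sequence $L=L(n)$, consider the supremum of
$|p_m^{\rm det}-p_m^{\rm sto}|$ over the $\theta_j$ allowed by
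\eqref{eq:regime}. It tends to $0$ if and only if $L\log n/n\to0$. It tends to
$1/2$ if and only if $L\log n/n\to\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:models}.
\end{IEEEproof}

The equivalence asserted in \cite{hmna} therefore holds for a fixed array, but
the condition $L\ll n$ used there does not suffice in general. The last term of
$v$ comes from the fluctuation of $a_d$. For fixed $L$ it does not vanish as
$n\to\infty$.

\section{Examples}

The first example shows that the remainder in Theorem~\ref{th:main} has the right
exponential order. Take $L=n=2$ and $d=1$, and write $\omega=\omega_1$. Then
$\kappa_1^2=\omega$ and $m_1=\omega+3+1/\omega$. By \eqref{eq:dens} below, the law
of $(y_1,y_2)$ is the image under sorting of the signed density
$\omega^{-1}(x-x')p(\omega,x)e^{-x'}$. Under this density $x$ has mean $m_1$. Hence
\[
E(y_1)-m_1=-\frac1\omega\iint(x'-x)_+^2\,p(\omega,x)e^{-x'}dx'dx
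=-\frac{e^{-\omega/2}}{\omega}.
\]

The second example shows that the theorem reaches the phase transition. For
$d=1$,
\[
m_1=\omega_1+n+L-1+\frac{(n-1)(L-1)}{\omega_1},\qquad
\mu_1=1-\frac{(n-1)(L-1)}{\omega_1^2}.
\]
If $L/n\to r\in(0,1)$, the theorem covers every fixed $\theta_1>\sqrt r$. For
$0<\theta_1<\sqrt r$, formula \eqref{eq:mean} fails at leading order. Indeed,
$l_1\to(1+\sqrt r)^2$ \cite{lv}, whereas $m_1/n$ tends to the larger value
$(1+\theta_1)(1+r/\theta_1)$.

Finally, the widths of the two curves in \eqref{eq:two} have the ratio
$(1+\theta_*^2/v)^{1/2}$. For the sizes $(L,n,d)=(10,900,2)$, $(10,100,2)$ and
$(32,64,1)$ used in \cite{hmna}, this ratio is about $1.04$, $1.2$ and $1.6$. These
numbers are evaluations of the asymptotic formula, not simulations.

\section{Conclusion}

In white circular Gaussian noise, the moments of resolved signal eigenvalues are
finite expressions, up to an exponentially small error whose constants are free
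of the dimensions. Under \eqref{eq:regime}, the miss probability of MDL reduces
to a single integral, and the quantity $L\log n/n$ decides whether the signal
model matters. We have not treated a margin $\epsilon$ that tends to zero, or a
repeated weakest signal eigenvalue.

\appendices

\section{Proof of Lemma \ref{lem:alg}}\label{app:alg}

Let $\cL_j=y_j\partial_j^2+(\nu+1)\partial_j$ and $\cL=\sum_j\cL_j$. Since $\cL$
lowers degrees, $e^{\tau\cL}$ is a finite sum on polynomials. The polynomial
$\cL\Delta$ is antisymmetric and of lower degree than $\Delta$, so it vanishes.
Therefore $\cG=\Delta^{-1}\circ\cL\circ\Delta$.

We have $[\cL,y_i]=2y_i\partial_i+\nu+1$ and $[\cL,[\cL,y_i]]=2\cL_i$, and the next
commutator is zero. Thus
\[
e^{\tau\cL}y_ie^{-\tau\cL}=y_i(1+\tau\partial_i)^2+(\nu+1)\tau(1+\tau\partial_i).
\]
Conjugation by $\Delta$ turns $\partial_i$ into $\nabla_i$, and so turns this
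operator into $\cY_i^\tau$. Hence the $\cY_i^\tau$ commute, and
$u=\Delta^{-1}e^{\tau\cL}(F\Delta)$. The claims about $u$ follow.

\section{Proof of Theorem \ref{th:main} and Corollary \ref{cor:clt}}\label{app:main}

Let $\bs X_t=\bs{AS}+\bs V_t$ for $0\le t\le1$, where the entries of $\bs V_t$ are
independent complex Brownian motions of variance $t$. Let $y(t)$ be the ordered
spectrum of $\bs X_t\bs X_t^\Hh$. Then $y(0)=\omega$, and $y(1)$ has the law of
$y$. At a simple spectrum, a smooth function $f(y(t))$ has drift $\cG f$ and
quadratic variation rate $2\sum_jy_j(\partial_jf)^2$ \cite{ko}.

We apply It\^o's formula only to smooth functions of the matrix. For these, the
two expressions extend by continuity to repeated eigenvalues. By
Lemma~\ref{lem:alg}, $u(1-t,y(t))$ has no drift while the eigenvalues on which
$F$ depends stay simple. The main task is to show that they stay well isolated.

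In Steps 1--4 we fix $i\in I=\{i_1,\dots,i_k\}$ and write $z=z_i$ and
$\delta=\delta_i=\kappa z_i$. Since $\omega_L=0$,
\begin{equation}\label{eq:scales}
\delta\le\min_{j\ne i}|\omega_i-\omega_j|\le\omega_i\le z^2,\qquad
\kappa\le z,\qquad\kappa^2\le\delta .
\end{equation}
Constants depend only on $\epsilon$ and $k$, and $\kappa$ is assumed large.

\emph{Step 1: the noiseless flow.} Put
\[
g(w)=\sum_{j\ne i}\frac1{w-\omega_j},\qquad \beta_t=1+tg,\qquad
\phi_t=w\beta_t^2+\nu t\beta_t .
\]
With primes denoting derivatives in $w$,
\begin{equation}\label{eq:phiprime}
\phi_t'=\beta_t^2\big[1+g'\big(2w\,t/\beta_t+\nu(t/\beta_t)^2\big)\big].
\end{equation}
First take $w=\omega_i$, where $\beta_1=b_i$ and $\phi_1'=\mu_i$. We have
$g\le w|g'|$ because $\omega_j\ge0$. The resolution condition gives
$2w|g'|\le1+g$ and $\nu|g'|\le(1+g)^2$. It follows that $g\le1$, $z^2|g'|\le5$ and
$\sqrt\epsilon\le\beta_t\le2$. Since $t/\beta_t$ increases with $t$,
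\eqref{eq:phiprime} gives $\epsilon^2/4\le\phi_t'\le4$. Also
$m_i=\phi_1(\omega_i)+\cO(1)$.

For complex $w$ with $|w-\omega_i|\le\eta\delta$ and $\eta\le1/2$, termwise
comparison gives
\begin{equation}\label{eq:local}
|g(w)-g(\omega_i)|\le C\eta\delta/z^2,\qquad
z^2|g'(w)-g'(\omega_i)|+|\phi_t'(w)-\phi_t'(\omega_i)|\le C\eta .
\end{equation}
So we can fix $h=c\delta\le\delta/4$ such that, for real $w$ with
$|w-\omega_i|\le2h$, both $\beta_t$ and $\phi_t'$ lie in $[c,C]$, and
$z^2|g'|\le C$.

\emph{Step 2: a curve that avoids the spectrum.} Fix a real $w$ with
$h\le|w-\omega_i|\le2h$. Until it meets the spectrum, let $x_t$ solve
\[
x_0=w,\qquad\dot x_t=2x_tG_1+\nu,\qquad\text{where }
G_p=\sum_{j=1}^L(x_t-y_j(t))^{-p}.
\]
For $G(x)=\sum_j(x-y_j)^{-1}$, symmetrizing the double sum in \eqref{eq:gen} gives
$\cG G=-\partial_x(xG^2+\nu G)$. Differentiating in $x$ and applying It\^o's
formula, we get
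\begin{align*}
dG_1&=-G_1^2\,dt+dN_1,\\
dG_2&=(2xG_2^2-4G_1G_2)\,dt+dN_2,\\
dG_4&=4\big[x(2G_2G_4+G_3^2)-2G_1G_4-2G_2G_3\big]dt+dN_4 .
\end{align*}
Here the $N_p$ are local martingales with
$d\langle N_p\rangle=2p^2\sum_jy_j(x-y_j)^{-2p-2}dt$.

Without $N_1$ and $N_2$, the equations for $(x,G_1,G_2)$ are solved by
$(\phi_t,\;g/\beta_t,\;-g'/(\beta_t^2\phi_t'))$, evaluated at $w$. In the variables
$(x/z^2,G_1,z^2G_2)$, the vector field is a polynomial with bounded coefficients,
and this solution is bounded by Step 1. The true initial values of $G_1$ and
$z^2G_2$ differ from it only by the term $j=i$. These differences are
$\cO(1/(\kappa z))$ and $\cO(\kappa^{-2})$.

Let $\zeta$ be the first time at which $(x/z^2,G_1,z^2G_2)$ is at distance $1$
from this solution or $z^4G_4=1/\kappa$. Set $\zeta=1$ if neither occurs. Up to
$\zeta$ we have $|x|\le Cz^2$ and $|x-y_j|\ge z\kappa^{1/4}$ for all $j$.

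Use $G_3^2\le G_2G_4$ and $2|G_2G_3|\le G_4+G_2^3$. Up to $\zeta$, the drift of
$z^4G_4$ is then at most $C(z^4G_4+z^{-2})$. Its initial value is
$\cO(\kappa^{-2})$. By Gronwall's inequality and \eqref{eq:scales},
$E[z^4G_4(\zeta)]\le C\kappa^{-2}$. Hence $P(z^4G_4(\zeta)=1/\kappa)\le C/\kappa$.

Up to $\zeta$ we also have $y_j/(x-y_j)^2\le C\kappa^{-1/2}$, because
$y_j\le|x|+|x-y_j|$. Thus $d\langle N_p\rangle\le C\kappa^{-1/2}G_{2p}\,dt$. By
Doob's inequality, outside an event of probability $C\kappa^{-1/2}$,
\[
\sup_{t\le\zeta}|N_1|\le1/z,\qquad\sup_{t\le\zeta}z^2|N_2|\le\kappa^{-1/2}.
\]
Apply Gronwall's inequality pathwise, first to the closed system for
$(x/z^2,G_1)$ and then to $z^2G_2$. The deviations from the noiseless solution are
$\cO(1/z)$ and $\cO(\kappa^{-1/2})$, so the distance $1$ is not reached. With
probability $1-\cO(\kappa^{-1/2})$, therefore, $x_t$ avoids the spectrum on all of
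$[0,1]$, and
\begin{equation}\label{eq:curve}
|x_t-\phi_t(w)|\le Cz,\qquad|G_1-g(w)/\beta_t(w)|\le C/z,\qquad G_2\le C/z^2 .
\end{equation}

\emph{Step 3: isolation with probability $1/2$.} From now on, $\phi_t$, $\beta_t$
and $g$ without an argument are evaluated at $\omega_i$. Let $\cR_t^i(K)$ be the
set of ordered $y\in[0,\infty)^L$ such that
\begin{equation}\label{eq:region}
|y_i-\phi_t|\le K\delta,\quad \min_{j\ne i}|y_i-y_j|\ge\frac\delta K,\quad
S_{2,i}(y)\le\frac K{z^2},\quad
\Big|S_{1,i}(y)-\frac g{\beta_t}\Big|\le\frac{K\delta}{z^2}.
\end{equation}
Apply Step 2 to the four starting points $\omega_i\pm h$ and $\omega_i\pm2h$. With
probability at least $1/2$, its conclusion holds for all four. Then $y_i(t)$ stays
between the two inner curves, and every other eigenvalue stays outside the two
outer ones. Since $c\le\phi_t'\le C$ and $z=\delta/\kappa$, the distances between
consecutive curves lie in $[c\delta,C\delta]$. This gives the first two bounds in
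\eqref{eq:region}.

Let $x$ be an inner curve. Then $|x-y_j|\le C|y_i-y_j|$ for $j\ne i$, so
$S_{2,i}\le CG_2$. This gives the third bound. Moreover,
\[
|S_{1,i}-G_1|\le\frac1{|x-y_i|}+|x-y_i|\sqrt{S_{2,i}G_2}\le C\delta/z^2 .
\]
Together with \eqref{eq:curve} and \eqref{eq:local}, this gives the fourth. So for
some constant $K_0$, with probability at least $1/2$, $y(t)\in\cR_t^i(K_0)$ for
all $t$.

\emph{Step 4: isolation with probability $1-e^{-c\kappa^2}$.} We use Borell's
inequality \cite{borell}. If a set of Brownian paths has probability at least
$1/2$, then, outside an event of probability $e^{-r^2/2}$, the path differs from a
member of that set by a function of Cameron--Martin norm at most $r$. Such a
function has Frobenius norm at most $r$ at every $t\le1$. By Mirsky's inequality,
the two vectors of singular values are then within Euclidean distance $r$ at
every $t$.

Take $r=\eta\kappa$ with a small constant $\eta$. Suppose that
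$y\in\cR_t^i(K_0)$ and that the numbers $r_j=|\sqrt{y_j'}-\sqrt{y_j}|$ satisfy
$\sum_jr_j^2\le r^2$. Put $D_j=|y_i-y_j|$. Since $\sqrt{y_j}\le Cz+\sqrt{D_j}$,
\[
|y_j'-y_j|\le C\eta\delta+2r_j\sqrt{D_j}.
\]
For $j\ne i$ we have $\kappa^2\le\delta\le K_0D_j$. So if $\eta$ is small, each
difference $y_i-y_j$ changes by at most $D_j/2$. The first three bounds in
\eqref{eq:region} thus hold for $y'$ with a larger constant. The fourth does too,
because
\[
|S_{1,i}(y')-S_{1,i}(y)|\le C\delta S_{2,i}(y)
+4r\Big(\sum_{j\ne i}D_j^{-3}\Big)^{1/2}\le C\delta/z^2 .
\]
Hence, for some constant $K$ and with $\cR_t=\bigcap_{i\in I}\cR_t^i(K)$,
\begin{equation}\label{eq:stay}
P\big(y(t)\in\cR_t\text{ for all }t\in[0,1]\big)\ge1-ke^{-c\kappa^2}.
\end{equation}

\emph{Step 5: a bound on $u$.} Let $F(y)=\prod_r(y_{i_r}-m_{i_r})$, and let $u$ be
as in Lemma~\ref{lem:alg}. We claim that
\begin{equation}\label{eq:ubound}
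|u(1-t,y)|\le C\prod_r\delta_{i_r}\qquad\text{for }y\in\cR_t .
\end{equation}
Let each $y_i$, $i\in I$, vary in a complex disc of radius $\delta_i/(4K)$. On this
polydisc, each difference $y_i-y_j$ changes by at most half its size. The terms of
$S_{1,i}$ with $j\notin I$ change by $\cO(\delta_i/z_i^2)$ in total. Each of the
fewer than $k$ other terms is $\cO(1/\delta_i)$, and $1/\delta_i\le\delta_i/z_i^2$.

Choose $2k+1$ nested polydiscs with comparable radii, and measure operators in the
supremum norm from one to the next. By Cauchy's estimate,
$\partial_i=\cO(1/\delta_i)$. With $\tau=1-t$ we have
$1+\tau g/\beta_t=\beta_1/\beta_t$. Therefore
$1+\tau\nabla_i=\beta_1/\beta_t+\cO(\delta_i/z_i^2)$. Inserting this twice in
\eqref{eq:Y}, and using $y_i=\phi_t+\cO(\delta_i)$, we get
\[
\cY_i^\tau=\phi_t\frac{\beta_1^2}{\beta_t^2}+\nu\tau\frac{\beta_1}{\beta_t}
+\cO(\delta_i)=\phi_1+\cO(\delta_i)=m_i+\cO(\delta_i).
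\]
The middle equality uses $t\beta_1+\tau=\beta_t$. Composing $k$ such estimates
proves \eqref{eq:ubound}.

\emph{Step 6: optional stopping.} The function $u$ is a polynomial in $\tau$, the
$y_i$, the $(y_i-y_j)^{-1}$ with $i,j\in I$, and the sums
$\sum_{j\notin I}(y_i-y_j)^{-p}$ with $i\in I$. So it is a smooth function of the
matrix wherever the $y_i$, $i\in I$, are simple.

Let $\zeta'$ be the minimum of $1$ and the exit time of $y(t)$ from $\cR_t$. The
conditions \eqref{eq:region} are closed, so $y(t)\in\cR_t$ for $t\le\zeta'$. By
Lemma~\ref{lem:alg} and \eqref{eq:ubound}, the process $u(1-t,y(t))$ stopped at
$\zeta'$ is a bounded martingale. Consequently,
\[
|EF(y(1))-u(1,\omega)|\le
E\Big[\Big(|F(y(1))|+C\prod_r\delta_{i_r}\Big)1_{\{\zeta'<1\}}\Big].
\]
The variable $\sqrt{y_i(1)}$ is a $1$-Lipschitz function of $\bs V_1$, so it is
sub-Gaussian about its median. By \eqref{eq:stay}, the square of that median is
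$m_i+\cO(\delta_i)=\cO(z_i^2)$. Thus $y_i(1)-m_i$ has $L^{2k}$ norm
$\cO(\delta_i)$. H\"older's inequality and \eqref{eq:stay} now bound the last display
by $C\kappa^ke^{-c\kappa^2}\prod_rz_{i_r}$. Decreasing $c$ gives \eqref{eq:main}.

\emph{Step 7: the first two moments.} Regard $b_i$, $B_i$ and $m_i$ as functions
of the point at which they are evaluated. Then
\begin{equation}\label{eq:Yexp}
\cY_i=y_i\partial_i^2+B_i(y)\partial_i+m_i(y).
\end{equation}
This gives \eqref{eq:mean}. For $k=2$, the closed form in \eqref{eq:main} equals
$(\omega_i\partial_i^2+B_i\partial_i)m_j$ at $\omega$. Dropping the index $i$ and
using $\partial S_p=-pS_{p+1}$, we find
\[
\partial m=b^2-(B+1)S_2+2\omega S_3,\qquad
\partial^2m=-4bS_2+2\omega S_2^2+2(B+2)S_3-6\omega S_4 .
\]
These give \eqref{eq:var}. For $j\ne i$, the quantity
$B_j-2\omega_j/(\omega_j-\omega_i)$ does not depend on $\omega_i$. Also, $m_j$
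equals this quantity divided by $\omega_j-\omega_i$, plus terms free of
$\omega_i$. Differentiating gives \eqref{eq:cov}.

\emph{Step 8: the corollary.} Take $\kappa=\kappa_i$ and put $y_i=\omega_i+zs$ with
complex $|s|\le1$. By \eqref{eq:local} with $\eta=1/\kappa$, and by
\eqref{eq:Yexp},
\[
(\cY_i-m_i)/z=\mu_is+(B_i/z^2)\partial_s
\]
up to a second-order operator whose holomorphic coefficients are $\cO(1/\kappa)$.
Both $\mu_i$ and $B_i/z^2$ lie in $[c,C]$. For $a,b>0$, the value of
$(as+b\partial_s)^k1$ at $s=0$ is the $k$th moment of $\mathcal N(0,ab)$. The
corollary follows from \eqref{eq:main} by the method of moments.

\section{Proof of Theorem \ref{th:law}}\label{app:law}

We first record a rough localization. By unitary invariance, take
$\bs{AS}=[\bs\Omega^{1/2},\bs 0]$ with
$\bs\Omega=\mathrm{diag}(\omega_1,\dots,\omega_L)$. Write
$\bs V=[\bs V',\bs V'']$ with $\bs V'$ square. Then
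$\bs{XX}^\Hh=\tilde{\bs X}\tilde{\bs X}^\Hh$, where
\begin{equation}\label{eq:tilde}
\tilde{\bs X}=[\bs\Omega^{1/2},\sqrt\nu\bs I]+\bs E,\qquad
\bs E=\big[\bs V',\,(\bs V''\bs V''^{\Hh})^{1/2}-\sqrt\nu\bs I\big].
\end{equation}
Let $Z=\|\bs E\|$. The standard bounds on the extreme singular values of a Gaussian
matrix \cite{vershynin,ht} give $P(Z>C\sqrt L+r)\le Ce^{-cr^2}$. With Weyl's
inequality, we get
\begin{equation}\label{eq:Z}
\max_j|\sqrt{y_j}-z_j|\le Z,\qquad Ee^{c_1Z^2}\le e^{CL}
\end{equation}
for an absolute constant $c_1>0$. Every group has the same $\nu$. So
\eqref{eq:Z} also holds under $Q$, with $Z$ the largest of the norms belonging to
the groups.

For distinct $\omega_j$, the ordered vector $y$ has the density \cite{ko}
\begin{equation}\label{eq:dens}
\frac{\Delta(y)}{\Delta(\omega)}\det[p(\omega_j,y_k)],\qquad
p(\omega,y)=e^{-\omega-y}\sum_{r\ge0}\frac{\omega^ry^{r+\nu}}{r!\,(r+\nu)!}.
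\end{equation}
Every minor of $[p(\omega_j,y_k)]$ is nonnegative, since it is a positive multiple
of such a density for a smaller model. For a totally nonnegative matrix, Fischer's
inequality bounds the determinant by the product of the determinants of the
diagonal blocks \cite[Ch.~6]{fj}. Hence the law of $y$ is dominated by the measure
$W_+Q$, where $W_\pm=\max(\pm W,0)$.

Expanding the block determinants shows that, for $f$ symmetric within each group,
\begin{equation}\label{eq:signed}
E_Q(Wf)=\int_{(0,\infty)^L}f(y)\frac{\Delta(y)}{\Delta(\omega)}
\prod_jp(\omega_j,y_j)\,dy .
\end{equation}
Now $\Delta(y)=\det[y_j^{L-k}]$, and $\int y^rp(\omega,y)dy=H_r(\omega,1)$ is a monic
polynomial of degree $r$ in $\omega$. So $E_QW=1$. Both this identity and the
domination extend by continuity to repeated $\omega_j$ within a group. Applying the
domination to $\mathcal A$ and to its complement gives
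\[
|P(y\in\mathcal A)-E_Q(W1_{\mathcal A})|\le E_QW_- .
\]
The product $W$ has at most $dL$ factors. Since $\omega_j-\omega_k=z_j^2-z_k^2$, each
has modulus at most $(1+2Z/\gamma)^2$. Also, $W<0$ forces $Z\ge\gamma/2$. If
$8dL/\gamma^2\le c_1/2$, it follows that
\[
E_QW_-\le E_Q\big[e^{8dLZ^2/\gamma^2}1_{\{Z\ge\gamma/2\}}\big]
\le e^{CL-c_1\gamma^2/8}.
\]
This proves the theorem.

\section{Proof of Theorem \ref{th:pm}}\label{app:pm}

Let $\psi(x)=x^2/(1+x)$. From
\begin{equation}\label{eq:fprime}
f_q'(x)=\frac{(1-1/q)\,x}{(1+x)(1+x/q)},\qquad q\ge2,
\end{equation}
we get $f_q\le\psi$ on $[0,\infty)$ and $f_q\ge\psi/8$ on $[0,q]$. For large $n$ we
have $f_q(q)>T_q$. Therefore
\begin{equation}\label{eq:sizes}
n\psi(\theta_*)\asymp L\log n,\qquad\theta_*/L\to0 .
\end{equation}
Under \eqref{eq:regime}, this yields
\begin{equation}\label{eq:gap}
3\gamma\ge\kappa_d\ge\epsilon\,\omega_d/z_d\ge\epsilon\sqrt{n\psi(\theta_d)}
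\ge c\sqrt{L\log n}.
\end{equation}
So Theorem~\ref{th:law} gives $p_m=E_Q(W1_{\{U<0\}})+\cO(n^{-cL})$.

We next compute $E_Q(We^{\mathrm i\xi U})$. For $\mathrm{Re}\,s<1$ and
$\alpha=1/(1-s)$, the series for $p$ gives
\[
\int_0^\infty y^re^{sy}p(\omega,y)\,dy
=\alpha^{\nu+1}e^{\omega(\alpha-1)}H_r(\alpha^2\omega,\alpha).
\]
Take distinct $\omega_j$ for the moment, and set $\alpha_j=\alpha_0$ for $j>d$. By
\eqref{eq:signed},
\[
E_Q(We^{\mathrm i\xi U})=\prod_{j=1}^L\alpha_j^{\nu+1}e^{\omega_j(\alpha_j-1)}\cdot
\frac{\det[H_{L-k}(\alpha_j^2\omega_j,\alpha_j)]_{j,k=1}^L}{\Delta(\omega)} .
\]
Since $H_r(y_1,t)=e^{t\cL_1}y_1^r$, unitriangular column operations replace each
second argument $\alpha_j$ by $\alpha_j-\alpha_0$. The rows $j>d$ then have the
entries $(\alpha_0^2\omega_j)^{L-k}$. As $\omega_j\to0$ for $j>d$, the quotient tends
to $\alpha_0^{(L-d)(L-d-1)}$ times the ratio of determinants in \eqref{eq:chi}. Thus
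$E_Q(We^{\mathrm i\xi U})=\chi(\xi)$.

The Gil-Pelaez inversion formula is linear in the measure. It applies to the law of
$U$ under $WQ$, which has total mass one, no atoms and a finite absolute first
moment. This proves \eqref{eq:pm}.

For the second claim, consider the event on which $Z\le\eta\sqrt{L\log n}$ and
$l_L\ge c_0$, for small constants $c_0$ and $\eta$. The matrix $\bs{XX}^\Hh$ dominates
the Wishart matrix formed from its $n-d$ noise-only columns, and $L\le n/2$. So
$P(l_L<c_0)=\cO(e^{-cn})$ \cite[Sec.~7]{ht}. By \eqref{eq:Z}, the event fails with
probability $\cO(n^{-cL}+e^{-cn})$. We work on it from now on.

For $k>d$,
\[
nf_{L-k+1}(l_k/a_k-1)\le n\psi(l_{d+1}/l_L-1)\le16Z^2/c_0<\tfrac12(L-d)\log n
\]
if $\eta$ is small. From $d$ to $k$, the penalty grows by at least
$\frac12(k-d)(L-d)\log n$. Summing \eqref{eq:step} gives $\Lambda(k)>\Lambda(d)$.
Hence $U<0$ implies $\hat d<d$.

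Conversely, suppose that $U>0$, that is, $l_d/a_d-1>\theta_*$. If $d=1$, then
$\hat d\ge d$ at once. Otherwise, \eqref{eq:Z} and \eqref{eq:gap} give
$l_k-a_d=\theta_k(1+\cO(\eta))$ for $k\le d$. So for $1\le k<d$, the number
$x=l_k/a_d-1$ is at least $(1+\epsilon/2)\theta_*$. Since $a_k/a_d\le1+dx/L$,
\[
\frac{l_k}{a_k}-1\ge\frac{(1-d/L)\,x}{1+dx/L}\ge(1+\epsilon/4)\theta_*
\]
for $L\ge L_0$ and large $n$. Here we used monotonicity in $x$ and
\eqref{eq:sizes}.

By \eqref{eq:fprime}, $f_q$ increases with $q$. On $[0,2\theta_*]$, $f_{L-d+1}$ is a
constant multiple of the convex function $x-\log(1+x)$, up to a factor $1+o(1)$.
Hence, after enlarging $L_0$,
\[
f_{L-k+1}(l_k/a_k-1)\ge(1+\epsilon/5)T_{L-d+1}>T_{L-k+1}.
\]
Thus $\Lambda(0)>\dots>\Lambda(d)$, and $\hat d\ge d$.

\section{Proof of Theorem \ref{th:models}}\label{app:models}

It suffices to argue along an arbitrary sequence of models satisfying
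\eqref{eq:regime}. Use the coordinates of \eqref{eq:tilde}. Let $\bs X_s$ consist of
the first $d$ rows of $\bs X$, and $\bs X_o$ of the others. Let $\Sigma_1$ be the
squared norm of row $d$, and let $\Sigma_0=\|\bs X_o\|_F^2$. These two variables are
independent and asymptotically normal, with variances $n+2\omega_d$ and $n(L-d)$.

\emph{The weakest signal eigenvalue.} Let $\bs u,\bs u'$ be the $d$th left and right
singular vectors of $\tilde{\bs X}$. Let $\bs e,\bs e'$ be those of
$[\bs\Omega^{1/2},\sqrt\nu\bs I]$, so that $\bs e$ is the $d$th coordinate vector.
The Davis--Kahan theorem for the Hermitian dilations gives
$\|\bs u\bs u'^\Hh-\bs e\bs e'^\Hh\|_F\le CZ/\gamma$. The gradient of $y_d-\Sigma_1$
with respect to $\bs X$ therefore has norm
\[
2\|(\bs{uu}^\Hh-\bs{ee}^\Hh)\tilde{\bs X}\|_F
\le2\|\sqrt{y_d}\,\bs u\bs u'^\Hh-z_d\,\bs e\bs e'^\Hh\|_F+2Z\le Cz_dZ/\gamma .
\]
The Gaussian Poincar\'e inequality, \eqref{eq:Z} and \eqref{eq:gap} give
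$\mathrm{Var}(y_d-\Sigma_1)\le Cz_d^2L/\gamma^2=o(z_d^2)$.

Next, $b_d=1+L/\omega_d+\cO(1/\omega_d)\to1$ and
$z_d^2S_{2,d}\le L/\kappa_d^2\to0$. So $d$ is $\frac12$-resolved for large $n$, and
\eqref{eq:mean} gives
\[
E(y_d)=n\,\ell(\theta_d)+o(z_d),\qquad
\ell(\theta)=(1+\theta)\big(1+L/(n\theta)\big).
\]

\emph{The noise eigenvalues.} Let $\underline y$ be the smallest eigenvalue of
$\bs X_s\bs X_s^\Hh$, and let $\bs\Pi$ be the projector onto the range of
$\bs X_s^\Hh$. With probability tending to one, $Z\le\gamma/4$. On that event, the
bounds $\sqrt{\underline y}\ge z_d-Z$ and $\sqrt{y_{d+1}}\le z_{d+1}+Z$ give
\[
0<M:=\underline y/(\underline y-y_{d+1})\le2z_d/\gamma .
\]
Let $x=y_{d+j}$ with $j\ge1$. The block $\bs X_s\bs X_s^\Hh-x\bs I$ of
$\bs{XX}^\Hh-x\bs I$ is positive definite. So its Schur complement has at most $j-1$
positive eigenvalues. That complement dominates
$\bs X_o(\bs I-M\bs\Pi)\bs X_o^\Hh-x\bs I$. Hence $y_{d+j}$ is at least the $j$th
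largest eigenvalue of $\bs X_o(\bs I-M\bs\Pi)\bs X_o^\Hh$. Summing over $j$, and using
interlacing for the other direction, we get
\[
0\le\Sigma_0-\sum_{j>d}y_j\le M\|\bs X_o\bs\Pi\|_F^2 .
\]
By independence, $E\|\bs X_o\bs\Pi\|_F^2=d(L-d)$. So $\rho$ times this difference is
$\cO_P((1+\theta_*)z_d/\gamma)$. This is $o_P(z_d)$ by \eqref{eq:sizes} and
\eqref{eq:gap}, because $1+\theta_*\le2+\psi(\theta_*)$.

\emph{Deterministic signals.} We have shown that
\[
U=n[\ell(\theta_d)-1-\theta_*]+(\Sigma_1-E\Sigma_1)-\rho(\Sigma_0-E\Sigma_0)
+o_P(z_d).
\]
By \eqref{eq:sizes}, $\ell'=1+o(1)$ on $[\epsilon\theta_*,\infty)$, and
$\ell(\theta_*)-1-\theta_*=o(\theta_*)$. Hence $\bar\theta\sim\theta_*$ and
\[
p_m^{\rm det}=\Phi\bigg(\frac{\sqrt n(\bar\theta-\theta_d)}
{\sqrt{1+2\theta_d+(1+\theta_*)^2/(L-d)}}\bigg)+o(1).
\]
We may replace $\theta_d$ by $\theta_*$ in the denominator. To see this, pass to a
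subsequence. Either $\theta_d-\theta_*=o(1+\theta_*)$, and the ratio of the two
denominators tends to one. Or $|\theta_d-\bar\theta|\ge c(1+\theta_d+\theta_*)$, and
both arguments tend to the same infinite limit. This proves the first formula in
\eqref{eq:two}.

\emph{Stochastic signals.} Given $\bs S$, the model is deterministic. Its parameters
$\tilde\theta_1,\dots,\tilde\theta_d$ are distributed as the eigenvalues of
$\bs\Theta^{1/2}\bs C\bs\Theta^{1/2}$. Here
$\bs\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d)$, and
$\bs C=\bs I+\cO_P(n^{-1/2})$ is the sample covariance matrix of $n$ standard
circular Gaussian vectors in $\mathbb C^d$. Thus
$\tilde\theta_j=\theta_j(1+\cO_P(n^{-1/2}))$. With probability tending to one, the
$\tilde\theta_j$ satisfy \eqref{eq:regime} with $\epsilon/2$ in place of $\epsilon$.

The ratio $\theta_d/\tilde\theta_d$ is the largest eigenvalue of
$\theta_d\bs\Theta^{-1/2}\bs C^{-1}\bs\Theta^{-1/2}$. The largest eigenvalue of
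$\theta_d\bs\Theta^{-1}$ is $1$, and its gap is bounded below. First-order
perturbation gives $\tilde\theta_d/\theta_d=C_{dd}+\cO_P(1/n)$. So
$\sqrt n(\tilde\theta_d/\theta_d-1)$ converges in law to $\mathcal N(0,1)$.
Averaging the deterministic formula, which is monotone in $\tilde\theta_d$, gives
\[
p_m^{\rm sto}=\Phi\Big(\sqrt n(\bar\theta-\theta_d)\big/\sqrt{v+\theta_d^2}\Big)+o(1).
\]
The same replacement as before yields the second formula in \eqref{eq:two}.

Finally, $x=\sqrt n(\bar\theta-\theta_d)/\sqrt v$ takes every nonpositive value under
\eqref{eq:regime}. By symmetry, the supremum in the theorem equals
\[
\sup_{x\in\mathbb R}\big|\Phi(x)-\Phi\big(x/\sqrt{1+\theta_*^2/v}\big)\big|+o(1).
\]
By \eqref{eq:sizes}, $v\asymp1+\theta_*$. Hence
$\theta_*^2/v\asymp\psi(\theta_*)\asymp L\log n/n$, and both equivalences follow.

\end{document}
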